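\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Open Question}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Shorter Lists for Conjunctions under Attribute Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheraghchi, Grigorescu, Juba, Wimmer and Xie (AISTATS 2021) showed that, under attribute noise of unknown rates, conjunctions of $k$ literals can be list learned with $k^{O(k)}$ hypotheses if the attributes are pairwise independent. We show that, for fixed accuracy and a fixed bound on the noise rates, $k^{o(k)}$ hypotheses suffice under every distribution. Our learner uses $2^{\poly(k)}\log n$ examples. This is unavoidable up to the degree of the polynomial: with $\exp(o(k^{1/3}))$ examples, $k^{\Omega(k)}$ hypotheses are necessary. Even with unlimited data $(\log k)^{\Omega(k)}$ hypotheses are necessary, so conjunctions of $\log n$ literals do not have polynomial-size lists. For each fixed $k$, we determine the optimal list size up to a constant factor.
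\end{abstract}

\section{Introduction}

In the attribute-noise model of Shackelford and Volper~\cite{SV}, a learner sees correct labels attached to corrupted examples, and its hypothesis is evaluated on clean examples. When each attribute is flipped at its own unknown rate, different targets can generate exactly the same data, and no single hypothesis is accurate for all of them~\cite{GS}. Cheraghchi, Grigorescu, Juba, Wimmer and Xie~\cite{CGJWX} therefore proposed to output a list of hypotheses, one of which is accurate. The size of the shortest such list measures how much information the noise destroys.

The main theorem of~\cite{CGJWX} concerns $k$-conjunctions, that is, conjunctions of at most $k$ literals. For error $\eps$ and noise rates below $\frac12-\gamma$, it gives a list of size $O(k/(\eps^5\gamma^2))^k$, provided that the clean attributes are pairwise independent. The algorithm finds $\poly(k/\eps\gamma)$ candidate attributes and lists all their small subsets, so it spends $\Theta(\log k)$ bits on each literal when $\eps$ and $\gamma$ are fixed. The lower bound in~\cite{CGJWX} is $2^{\Omega(k)}$, for $\eps<1/(8k)$.

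We show that $o(\log k)$ bits per literal are enough, with no assumption on the distribution, and that $\Omega(\log\log k)$ bits per literal are needed.

\subsection{The model: lists and nets}

An \emph{instance} consists of a distribution $D$ on $\{0,1\}^n$, a $k$-conjunction $c$, and rates $\nu_1,\dots,\nu_n\in[0,\frac12-\gamma]$. Its \emph{observed distribution} is the law of $(\tx,c(x))$, where $x\sim D$ and $\tx$ is obtained by flipping each $x_j$ independently with probability $\nu_j$. The \emph{error} of $h:\{0,1\}^n\to\{0,1\}$ is $\Pr_{x\sim D}[h(x)\ne c(x)]$. Throughout, $0<\eps,\gamma<\frac12$ and logarithms are natural.

\begin{definition}[following \cite{CGJWX}]
An \emph{$\eps$-net} for an observed distribution is a set of Boolean functions containing, for every instance with that observed distribution, a function of error at most $\eps$. An algorithm \emph{list learns} $k$-conjunctions if, given $k,\eps,\gamma,\delta$ and samples from the observed distribution of any instance, it outputs a list that contains a function of error at most $\eps$ with probability at least $1-\delta$.
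\end{definition}

\subsection{Our results}

We begin with two lower bounds. Both hold for arbitrary hypotheses.

\begin{theorem}[Theorem~\ref{thm:netlb}, informal]
For fixed $\eps<1/32$ and $\gamma\le1/4$, some observed distribution on $O(k\log k)$ attributes requires nets of size $(\log k)^{\Omega(k)}$.
\end{theorem}

It was left open in~\cite{CGJWX} whether $O(\log n)$-sparse functions have lists of polynomial size. Taking $k=\lceil\log n\rceil$ gives the lower bound $n^{\Omega(\log\log\log n)}$. So the answer is no for conjunctions, and hence also for threshold functions.

\begin{theorem}[Theorem~\ref{thm:samplelb}, informal]
For small constant $\eps$ and $\gamma\le 1/4$, a list learner for all distributions that uses $\exp(o(k^{1/3}))$ examples must output $k^{\Omega(k)}$ hypotheses.
\end{theorem}

Our main result is that more examples break this barrier.

\begin{theorem}[Theorem~\ref{thm:main}, informal]
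For fixed $\eps$ and $\gamma$, $k$-conjunctions can be list learned under every distribution, from $2^{\poly(k)}\log(n/\delta)$ examples, with a list of size
\[
\exp\Bigl(O\bigl(k(\log k)^{2/3}(\log\log k)^{1/3}\bigr)\Bigr)=k^{o(k)}.
\]
\end{theorem}

Compared with~\cite{CGJWX}, this removes the independence assumption and lowers the order of growth of the exponent. In exchange, the sample size and running time are exponential in $\poly(k)$, whereas~\cite{CGJWX} uses polynomially many examples. Our hypotheses are conjunctions intersected with $O(k/\log k)$ halfspaces.

We also settle the opposite regime, in which $k$ is fixed and $\eps,\gamma$ vary.

\begin{theorem}[Theorems~\ref{thm:netlb} and~\ref{thm:fixed}, informal]
Every observed distribution has an $\eps$-net of size $O(k\gamma^{-2}\log(1/\eps))^k$. For fixed $k$, small $\eps$ and $\gamma\le1/4$, the worst-case size of the smallest net is $\Theta_k\bigl((\gamma^{-2}\log(1/\eps))^k\bigr)$.
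\end{theorem}

\subsection{Further discussion of related work}

With known rates, conjunctions can be learned outright by inverting the noise~\cite{SV,DG}. We use the same unbiased estimators. From~\cite{CGJWX} we take the observation that the relevant noisy attributes are independent on positive examples. Our hard instances extend those of~\cite{GS,CGJWX}, where a noisy relevant attribute is confused with a noiseless irrelevant one.

Two auxiliary lemmas come from population recovery. One is a variant of the estimators for erasure noise of Moitra and Saks~\cite{MS}, De, O'Donnell and Servedio~\cite{DOS}, and Polyanskiy, Suresh and Wu~\cite{PSW}. The other is a variant of the lower bound for bit flips in~\cite{DOS,PSW}. The appendix proves the forms we need by the complex-analytic method of those papers. Kou, Wang and Meka~\cite{KWM} recently used similar moment matching for learning halfspaces with erasures.

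Our greedy potentials resemble those of boosting~\cite{FS}. Lemma~\ref{lem:res} is a form of the resilience property from robust statistics~\cite{SCV}. Describing a set by a small sample that determines a small superset is the idea behind the container method~\cite{BMS,ST}.

\subsection{Highlights of techniques}

\paragraph{The lower bounds.}
We hide each literal in a group of $N$ attributes that look alike after the noise. An accurate hypothesis, together with one clean example, identifies most of the literals. One clean example carries only $O(k)$ bits about them, so a hypothesis serves few targets. With unlimited data we can take $N\approx\log k$. With limited data we can take $N\approx k$, by using half of the literals to conceal whether the other half are satisfied.

\paragraph{The upper bounds.}
Think of an encoder who knows the instance and sends a short message to a decoder who knows only the observed distribution. The list consists of the decodings of all messages. After a reduction to $k^3$ attributes, naming one attribute costs $O(\log k)$ bits, so the encoder can name only $o(k)$ of them.

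First, a few halfspaces reject the negative examples on which many attributes shift together. On the remaining examples, a small random sample of the literals lets the decoder estimate, for most attributes $j$, how often $j$ is violated together with at most $a$ literals. If no irrelevant attribute scores highly, then the high-scoring literals lie in a small set known to the decoder and are cheap to describe. If an irrelevant attribute does score highly, the encoder names it and reweights the examples by its value. This reduces the mass of examples that violate at most $a$ literals, so it can happen only rarely when that mass is already small. Induction on $a$ then shows that many literals are cheap.

\subsection{Open Problems}

Our bounds do not match for fixed $\eps,\gamma$ and growing $k$.

\begin{question}
Do $k$-conjunctions always have nets of size $(\log k)^{O(k)}$?
\end{question}

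\begin{question}
Can lists of size $k^{o(k)}$ be found from $\exp(k^{1/3+o(1)})\log n$ examples, or in time polynomial in $n$ and the list size?
\end{question}

\section{Lower Bounds}

\subsection{One hypothesis serves few targets}

Split $kN$ coordinates into $k$ groups of size $N$. Let $\mathcal T$ consist of the $N^k$ sets $T=\{j_1,\dots,j_k\}$ with $j_i$ in group $i$. Fix $\theta\in[0,\frac12]$ and $\theta'\in[\frac14,\frac34]$, and define two kinds of product distributions.
\begin{itemize}
\item Under $P_T$, we have $x_T=0$ and all other coordinates are $\Ber(\theta)$.
\item $P_{T,i,v}$ agrees with $P_T$ outside group $i$. It has $x_{j_i}=v$, and the rest of group $i$ is $\Ber(\theta')$.
\end{itemize}

\begin{lemma}\label{lem:count}
For every Boolean function $h$ and every $\alpha>0$, at most $2\cdot4^kN^{\lfloor8\alpha k\rfloor}$ sets $T\in\mathcal T$ satisfy
\[
\frac1k\sum_{i=1}^k\bigl(P_{T,i,0}[h=0]+P_{T,i,1}[h=1]\bigr)\le\alpha .
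\]
\end{lemma}

\begin{proof}
Given $x$, restrict $h$ by fixing the coordinates outside group $i$ to their values in $x$. Let $J_i(x)$ be a coordinate $j$ in group $i$ for which this restriction is closest, under $\Ber(\theta')^N$, to the function $z\mapsto1-z_j$. Two such functions are at distance $2\theta'(1-\theta')\ge3/8$. So if $J_i(x)\ne j_i$, the restriction is at distance at least $3/16$ from $1-z_{j_i}$. For $x\sim P_T$, the expected distance from $1-z_{j_i}$ is
\[
(1-\theta')P_{T,i,0}[h=0]+\theta'P_{T,i,1}[h=1].
\]
Both coefficients are at most $3/4$. Hence, for $T$ as in the statement, the expected number of $i$ with $J_i(x)\ne j_i$ is at most $4\alpha k$. With $P_T$-probability at least $1/2$, this number is at most $d=\lfloor8\alpha k\rfloor$.

The same event has probability at least $2^{-k-1}$ under $\Ber(\theta)^{kN}$, because $P_T\le2^k\,\Ber(\theta)^{kN}$ pointwise. Each $x$ belongs to this event for at most $2^kN^d$ sets $T$. Summing over $T$ proves the lemma.
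\end{proof}

\subsection{Lower bound with unlimited data}

\begin{theorem}\label{thm:netlb}
Let $\gamma\le1/4$, $N=\lceil\log(k/\eps)/(44\gamma^2)\rceil$ and $n\ge kN$. There is an observed distribution for which every $\eps$-net has size at least
\[
\tfrac12(N/4)^kN^{-d},\qquad d=\lfloor32\eps k+12\eps^{1/4}k^{3/4}\rfloor .
\]
In particular, if $\eps\le10^{-5}k^{-3}$ then $d=0$ and the size is $\Omega(\gamma^{-2}\log(k/\eps))^k$.
\end{theorem}

\begin{proof}
Set any surplus coordinates to $0$. Take $\theta=\frac12-\gamma$ and $\theta'=\frac12+\gamma$. The instance indexed by $T$ has target $\one\{x_T=0\}$ and distribution $\frac12P_T+\frac1{2k}\sum_iP_{T,i,1}$. Its noise rate is $\theta$ on $T$ and $0$ elsewhere. A noisy positive example has law $\Ber(\theta)^{kN}$. A noisy negative example has the same law, except that one uniformly random group is $\Ber(\theta')^N$. So the observed distribution does not depend on $T$.

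Suppose $h$ has error at most $\eps$ for $T$. Then $P_T[h=0]\le2\eps$ and $\frac1k\sum_iP_{T,i,1}[h=1]\le2\eps$. Under $P_T$, the densities $L_i=dP_{T,i,0}/dP_T$ are independent with mean $1$, and
\[
\E L_i^2=\Bigl(1+\frac{4\gamma^2}{\theta(1-\theta)}\Bigr)^{N-1}\le e^{22\gamma^2(N-1)}\le\sqrt{k/\eps}.
\]
By Cauchy--Schwarz,
\[
\frac1k\sum_iP_{T,i,0}[h=0]\le2\eps+\Bigl(2\eps\Var\Bigl(\frac1k\sum_iL_i\Bigr)\Bigr)^{1/2}\le2\eps+\sqrt2\,(\eps/k)^{1/4}.
\]
Now apply Lemma~\ref{lem:count} with $\alpha=4\eps+\sqrt2(\eps/k)^{1/4}$.
\end{proof}

\subsection{Lower bound with few examples}

The next lemma is proved in Appendix~\ref{app:mask}.

\begin{lemma}\label{lem:mask}
For large $\ell$ there are distributions $\mu,\mu'$ on $\{0,1\}^\ell$ with $\mu(0^\ell)\ge2/3$ and $\mu'(0^\ell)=0$ whose total variation distance after noise of rate $1/4$ is $\exp(-\Omega(\ell^{1/3}))$.
\end{lemma}

\begin{theorem}\label{thm:samplelb}
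There is a constant $c_0>0$ such that the following holds for large $k$, $n\ge k^2$, $\gamma\le1/4$, $\eps=10^{-4}$ and $\delta=1/3$. Any algorithm that list learns $k$-conjunctions from at most $\exp(c_0k^{1/3})$ examples has worst-case list size at least $k^{k/3}$.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor k/2\rfloor$. Use $\ell$ groups of size $\ell$, with $\theta=\theta'=\frac14+\frac1{2\ell}$, and $\ell$ further coordinates called the mask. The target indexed by $T$ accepts when $x_T$ and the mask are all zero. The noise rate is $1/4$ on $T$ and on the mask, and $0$ elsewhere. The two labels are equally likely.

In a positive example, the group coordinates outside $T$ are independent $\Ber(1/4)$. In a negative example they are independent $\Ber(\theta)$, and those in $T$ are independent $\Ber(1/\ell)$. The mask is then drawn from $\mu$ if $x_T\ne0$, and from $\mu'$ if $x_T=0$. Such an example is indeed negative, and after the noise its group coordinates are independent $\Ber(\theta)$. By Lemma~\ref{lem:mask}, all the observed distributions are within $\exp(-\Omega(k^{1/3}))$ of one reference distribution. For small $c_0$, the algorithm run on the reference distribution therefore succeeds for each $T$ with probability at least $1/2$.

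Suppose $h$ has error at most $\eps$ for $T$, and restrict $h$ by setting the mask to zero. The density of $P_T$ with respect to the positive distribution has second moment at most $(1+\frac4{3\ell^2})^{\ell^2}<4$. So $P_{T,i,0}[h=0]=P_T[h=0]\le\sqrt{8\eps}$. The part of the negative distribution with zero mask is at least $\frac23\cdot\frac1{e\ell}\sum_iP_{T,i,1}$, so $\frac1\ell\sum_iP_{T,i,1}[h=1]\le9\eps$. As $\sqrt{8\eps}+9\eps<1/32$, Lemma~\ref{lem:count} shows that $h$ serves at most $2\cdot4^\ell\ell^{\ell/4}$ of the $\ell^\ell$ targets. The expected list size is thus at least $\ell^{3\ell/4}/4^{\ell+1}\ge k^{k/3}$.
\end{proof}

\section{Upper Bounds}

\subsection{Definitions and some basic facts}

Write $D_y$ and $\tilde D_y$ for the laws of $x$ and $\tx$ given the label $y$, and $\E_y$ and $\Pr_y$ for the corresponding expectation and probability. Let $|x_A|=\sum_{j\in A}x_j$, and let the subscript $-j$ denote all coordinates except $j$. After complementing coordinates, the target will have the form $\one\{x_T=0\}$. Independence of the noise gives
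\begin{equation}\label{eq:unbiased}
\E\Bigl[\frac{\tx_j-\nu_j}{1-2\nu_j}\Bigm|x,\tx_{-j}\Bigr]=x_j .
\end{equation}
The noise acts on signed measures on $\{0,1\}^V$ by a linear map $N_\nu$, a tensor product of $2\times2$ matrices. It fixes the uniform distribution, and its inverse has $\ell_1$ operator norm at most $(2\gamma)^{-|V|}$. We often use $1-z\ge e^{-z-z^2}$ for $|z|\le1/2$.

\subsection{Optimal nets for a fixed number of literals}

\begin{theorem}\label{thm:fixed}
Every observed distribution has an $\eps$-net of size at most $(k+1)\binom{m+k}{k}$, where $m=\lceil9k^2\gamma^{-2}\log(1/\eps)\rceil$. This is $O(k\gamma^{-2}\log(1/\eps))^k$.
\end{theorem}

\begin{proof}
If only one label occurs, a constant function is a net. Otherwise complement coordinates so that $p_j=\E_1\tx_j\le1/2$ for all $j$. Every consistent instance then has a target $\one\{x_T=0\}$, with $\nu_j=p_j$ on $T$. Let $V$ be the union of all these sets $T$. For $j\in V$, applying~\eqref{eq:unbiased} in an instance whose target contains $j$ gives
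\begin{equation}\label{eq:mono}
\E_1[\tx_j-p_j\mid\tx_{-j}]=0,\qquad \E_0[\tx_j-p_j\mid\tx_{-j}]\ge0 .
\end{equation}
These are properties of the observed distribution, so they hold in every consistent instance. Fix one. By~\eqref{eq:mono}, $\tilde D_1$ is a product distribution on $V$. Inverting the noise shows that $D_1$ is one as well; call its means $\theta_j$. With $\rho_j=1-2\nu_j$, we have $\E[\tx_j-p_j\mid x]=\rho_j(x_j-\theta_j)$.

Let $\lambda=\gamma/(3k)$. Start with $C=J=\emptyset$, and put
\[
\Pi=\one\{x_C=0\}\prod_{j\in J}\bigl(1-\lambda(\tx_j-p_j)\bigr).
\]
At each step take the first $j\in V\setminus(C\cup J)$ that maximizes $\E_0[\Pi\cdot(\tx_j-p_j)]$. Add it to $C$ if $j\in T$, and to $J$ otherwise. Stop when $C=T$ or $|J|=m$. By~\eqref{eq:unbiased}, we may replace $\one\{x_C=0\}$ by $\prod_{i\in C}(1-\frac{\tx_i-p_i}{1-2p_i})$ in these expectations. So the observed distribution and the sequence of binary decisions determine $C$ and $J$.

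If the process stops with $C=T$, output $\one\{x_C=0\}$. Otherwise output the function that accepts when $x_C=0$ and $\sum_{j\in J}(x_j-\theta_j)\le\lambda m$. The first case has at most $\binom{m+k}k$ decision sequences. The second has at most $\binom{m+k-1}{k-1}$, each with at most $m+1$ distinct thresholds. This gives the stated size.

It remains to bound the error in the second case. On $D_1$ it is at most $e^{-2\lambda^2m}\le\eps$, by Hoeffding's inequality. A negative example with $x_C=0$ has $|x_{T\setminus C}|\ge1$, so the maximum in each step is at least $(2\gamma/k)\E_0\Pi$. Each addition to $J$ therefore multiplies $\E_0\Pi$ by at most $1-6\lambda^2$, and additions to $C$ do not increase it. At the end, $\E_0\Pi\le e^{-6\lambda^2m}$.

Write $\sum_J(x_j-\theta_j)=A+B$, where $A=\sum_J\rho_j(x_j-\theta_j)$. Conditioning on $x$ gives
\[
\E_0[\one\{x_C=0\}e^{-\lambda A}]\le e^{\lambda^2m}\E_0\Pi,\qquad
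\E_0e^{-\lambda B}\le e^{\lambda^2m}\,\E_0\prod_{j\in J}\Bigl(1-\lambda\frac{1-\rho_j}{\rho_j}(\tx_j-p_j)\Bigr).
\]
The factors in the last product are nonnegative, so its expectation is at most $1$ by~\eqref{eq:mono}. By Cauchy--Schwarz, $\E_0[\one\{x_C=0\}e^{-\lambda(A+B)/2}]\le e^{-2\lambda^2m}$. Markov's inequality bounds the error on $D_0$ by $e^{-3\lambda^2m/2}\le\eps$.
\end{proof}

\subsection{Main theorem on learning conjunctions under every distribution}

\begin{theorem}\label{thm:main}
Fix $\eps,\gamma\in(0,\frac12)$. There is an algorithm that, for all $k\ge3$, list learns $k$-conjunctions under every distribution with a list of size
\[
\exp\Bigl(O_{\eps,\gamma}\bigl(k(\log k)^{2/3}(\log\log k)^{1/3}\bigr)\Bigr).
\]
It uses $2^{\poly(k)}\log(n/\delta)$ examples and $2^{\poly(k)}n^2\log(n/\delta)$ arithmetic operations.
\end{theorem}

From now on, implicit constants may depend on $\eps$ and $\gamma$. By decreasing these and increasing $k$, we may assume that they are rational and that $k$ is large. It suffices to achieve error $3\eps$. We reset
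\[
m=k^3,\qquad\lambda=1/\lceil k^{7/4}\rceil .
\]
The algorithm reduces the problem to the following one on at most $m$ attributes.

\begin{definition}
A \emph{regular instance} has two parts.
\begin{itemize}
\item The \emph{public part} is a set $V$ with $|V|\le m$, numbers $p_j\in[0,\frac12-\gamma]$ for $j\in V$, and a distribution $\tilde D_0$ on $\{0,1\}^V$.
\item The \emph{hidden part} is a set $T\subseteq V$ with $|T|\le k$, rates $\nu_j\in[0,p_j]$ with $\nu_j=p_j$ on $T$, and a distribution $D_0$ with $N_\nu D_0=\tilde D_0$.
\end{itemize}
Put $Y_j=(\tx_j-p_j)/(1-2p_j)$ and $\Pi_V=\prod_{j\in V}(1-\lambda Y_j)$. We require
\begin{enumerate}
\item[(R1)] $\E_0[Y_j\mid\tx_{-j}]\ge0$ for all $j\in V$;
\item[(R2)] $\E_0[\one\{x_T=0\}\Pi_V]\le k^{-1/5}$.
\end{enumerate}
Its positive distribution $D_1$ is the product distribution with means $\theta_j=(p_j-\nu_j)/(1-2\nu_j)\in[0,p_j]$.
\end{definition}

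\begin{proposition}\label{prop:regular}
From a rational public part one can compute, with $2^{\poly(k)}$ operations, a list of the size stated in Theorem~\ref{thm:main} with the following property. For every hidden part that completes it to a regular instance, some $h$ in the list has $\Pr_1[h(x)=0]\le\eps$ and $\Pr_0[h(x)=1]\le2\eps$.
\end{proposition}

\paragraph{The algorithm.}
Let $\xi=2^{-2m^2}$. Hats denote empirical quantities.
\begin{enumerate}
\item Draw $2^{\poly(k)}\log(n/\delta)$ examples. If only one label occurs, output the two constant functions. Complement coordinates so that $\hat\E_1\tx_j\le\frac12$. Let the \emph{pool} consist of all $j$ with $\hat\E_1\tx_j\le\frac12-\gamma+\xi$, and set $p_j=\min(\hat\E_1\tx_j,\frac12-\gamma)$.
\item Set $V=\emptyset$. While some $j\notin V$ in the pool has $\hat\E_0[\Pi_VY_j]>1/(\lambda m)$, add it to $V$.
\item Check, for all $j\in V$ and $u\in\{0,1\}^{V\setminus j}$, that
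\[
\hat\E_0[Y_j\one\{\tx_{V\setminus j}=u\}]\ge-\sqrt\xi,\qquad
\bigl|\hat\E_1[Y_j\one\{\tx_{V\setminus j}=u\}]\bigr|\le\sqrt\xi .
\]
If some $j$ fails, delete it from the pool and return to Step 2.
\item Mix the empirical law of $\tx_V$ on negative examples with the uniform distribution, giving the latter weight $8^{-m}$. Apply Proposition~\ref{prop:regular} to $V$, $p$ and this mixture. Output the resulting list and the two constant functions.
\end{enumerate}

\subsection{Proof of the theorem}

We first prove Proposition~\ref{prop:regular}. Fix a regular instance. Expectations without a subscript refer to $x\sim D_0$, its noisy version, and the auxiliary randomness introduced below. A quantity is \emph{public} if it can be computed from the public part. Let
\[
X_j=\E[Y_j\mid x]=\frac{x_j-\theta_j}{1-2\theta_j},\qquad \sigma=\frac1{\lceil\log k\rceil}.
\]
We call a probability \emph{negligible} if it is $\exp(-\Omega(\log^2k))$. Norms of vectors are Euclidean.

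\subsubsection{Two copies of each attribute}

We split each observed bit into two weaker copies. One is used to reject examples and the other to compute statistics.

\begin{lemma}\label{lem:split}
There is a public randomized map from $\tx$ to $Z,Z'\in\{\pm1/\gamma\}^V$, acting independently on the coordinates, such that:
\begin{enumerate}
\item[(a)] $\E[Z_j\mid\tx]=\E[Z'_j\mid\tx]=Y_j$ for all $j$;
\item[(b)] $\E[Z'_j\mid x,Z,Z'_{-j}]=x_j$ for $j\in T$;
\item[(c)] $\E[Z'_j\mid Z,Z'_{-j}]\ge0$ for all $j$;
\item[(d)] for each constant $s>0$ and each $w\ge0$ with $\|w\|\le2\sigma$, except with negligible probability the numbers $\ip wX,\ip wZ,\ip w{Z'}$ are within $s$ of one another and are all at least $-s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in\{0,1\}$, let $F_v$ be the law of two independent $\{\pm1/\gamma\}$-valued variables of mean $v$. Given $\tx_j=v$, draw $(Z_j,Z_j')$ from
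\[
\frac{(1-p_j)F_v-p_jF_{1-v}}{1-2p_j}.
\]
This is a probability distribution, because the ratio $F_1/F_0$ lies in $[(1-\gamma)^2,(1+\gamma)^2]\subseteq[\frac{1-2\gamma}{1+2\gamma},\frac{1+2\gamma}{1-2\gamma}]$ and $p_j\le\frac12-\gamma$. Taking means gives (a).

If $\tx_j$ has any law under which $Y_j$ has mean $y$, then the pair has law $(1-y)F_0+yF_1$. For $j\in T$, conditioning on $x$ and on the other coordinates gives $y=x_j$, which proves (b). For any $j$, conditioning on $\tx_{-j},Z_{-j},Z'_{-j}$ gives $y\ge0$ by (R1). The conditional mean of $\varphi(Z_j)Z'_j$ is then $y\,\E_{F_1}\varphi(Z_j)\ge0$ for every $\varphi\ge0$, which proves (c).

The closeness in (d) is Hoeffding's inequality conditional on $x$. By (c), the partial sums of $\ip w{Z'}$ form a submartingale, so Azuma's inequality gives the lower bound.
\end{proof}

\subsubsection{Rejecting examples with halfspaces}

A \emph{test} is a vector $w=\one_A/\tau$, where $\emptyset\ne A\subseteq V$ and $\tau\ge\sqrt{|A|}/\sigma$ is an integer. Thus $\|w\|\le\sigma$. For a set $\mathcal W$ of tests, let
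\[
\omega=\one\{\ip wZ<1\text{ for all }w\in\mathcal W\}.
\]
Start with $\mathcal W=\{\lambda\one_V\}$. As long as some test satisfies
\begin{equation}\label{eq:addtest}
\E[\omega\,\one\{\ip w{Z'}\ge2\}]\ge\frac{\|w\|}{\sigma^2k},
\end{equation}
add the first such test to $\mathcal W$. Such a test has $\tau\le m/\gamma$, so the right side of~\eqref{eq:addtest} is at least $1/\poly(k)$. By Lemma~\ref{lem:split}(d), adding it decreases $\E\omega$ by at least $\|w\|/(2\sigma^2k)$. The process therefore stops with
\[
|\mathcal W|\le\poly(k),\qquad\sum_{w\in\mathcal W}\|w\|\le2\sigma^2k+\sigma .
\]
Fix the final $\mathcal W$, which is public, and the corresponding $\omega$. When $\omega=1$, the initial test ensures that $\prod_j(1-\lambda Z_j)\ge\exp(-1-\lambda^2m/\gamma^2)\ge1/3$. This product is always nonnegative, so (R2) and Lemma~\ref{lem:split}(a) give
\begin{equation}\label{eq:base}
\E[\omega\,\one\{x_T=0\}]\le3k^{-1/5}.
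\end{equation}

The tests are stated in terms of noisy data. A short message converts them into tests on clean data.

\begin{lemma}\label{lem:clean}
There is an intersection $h_0$ of $O(k/\log k)$ halfspaces, specified by $O(k)$ bits and the public part, such that $\Pr_1[h_0(x)=0]$ and $\Pr_0[h_0(x)=1,\ \omega=0]$ are negligible.
\end{lemma}

\begin{proof}
Partition $\mathcal W$ greedily into $O(\sigma k)$ batches, in each of which the norms sum to at most $2\sigma$. Let $u$ be the sum of the vectors in a batch. Let $s_u$ be the multiple of $\gamma/4$ in $(\ip u\theta+\gamma/4,\ \ip u\theta+\gamma/2]$. It takes $O(\log k)$ bits to specify. Let $h_0$ accept when $\ip ux\le s_u$ for every batch. The first claim is Hoeffding's inequality.

For the second claim, let $w$ be a test in the batch with sum $u$. Since $2\gamma\le1-2\theta_j\le1$, we can write
\[
\ip u{x-\theta}=2\gamma\ip wX+\ip{w'}X
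\]
for a fixed vector $0\le w'\le u$. By Lemma~\ref{lem:split}(d), outside a negligible event, $\ip wZ\ge1$ implies $\ip wX\ge3/4$ and $\ip{w'}X\ge-\gamma/2$. Then $\ip u{x-\theta}\ge\gamma$, so $h_0(x)=0$. Take a union bound over $\mathcal W$.
\end{proof}

It remains to describe a set $C\subseteq T$ with $\E[\omega\,\one\{x_C=0\}]\le\eps$.

\subsubsection{Reweighted distributions}

A \emph{state} is a pair $(C,I)$ with $C\subseteq T$ and $I\subseteq V\setminus T$. Given a state, define
\[
R=T\setminus C,\qquad U=V\setminus(C\cup I),\qquad H=|x_R|,\qquad
\pi=\omega\,\one\{x_C=0\}\prod_{i\in I}(1-\gamma Z'_i).
\]
Each factor $1-\gamma Z_i'$ is $0$ or $2$, so $\pi\ge0$. For distinct $i,j\in U$, let
\[
q_j=\E[\pi Z'_j],\qquad M_{ij}=\E[\pi Z'_iZ'_j].
\]
We use three facts about states.
\begin{enumerate}
\item[(S1)] Let $S\subseteq R$. The expectation of $\pi$ times a known function of $x_S$ and $Z'_{U\setminus S}$ is public given $C,I,S$. Indeed, expand it multilinearly in $x_{C\cup S}$ and replace each $x_i$ by $Z_i'$, using Lemma~\ref{lem:split}(b). Similarly, $q_j=\E[\pi x_j]$ and $M_{ij}=\E[\pi x_ix_j]\ge0$ for $i,j\in R$.
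\item[(S2)] Moving an index from $R$ to $C$ can only decrease $\pi$ pointwise, and it leaves $H$ unchanged wherever the new $\pi$ is nonzero.
\item[(S3)] If $\varphi\ge0$ is a function of $Z'_U$, then $\E[\pi\varphi]\le\E[\omega\varphi]$. In particular, $\E\pi\le1$. To see this, drop $\one\{x_C=0\}$ and remove the factors $1-\gamma Z_i'$ one at a time, using Lemma~\ref{lem:split}(c).
\end{enumerate}

\begin{lemma}\label{lem:res}
For every state and every random variable $f$ with $|f|\le1$,
\[
\sum_{j\in U}\bigl(\E[\pi fZ'_j]\bigr)^2\le(\log k)^8\bigl(\E[\pi|f|]+1/k\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $\emptyset\ne A\subseteq U$, $\Sigma=\sum_{j\in A}Z'_j$ and $\tau_1=\lceil\sqrt{|A|}/\sigma\rceil$. No test satisfies~\eqref{eq:addtest}, so
\[
\E[\omega(\Sigma-2\tau_1)_+]\le2\sum_{\tau_1\le\tau\le m/\gamma}\frac{\sqrt{|A|}}{\tau\sigma^2k}=O\Bigl(\frac{\sqrt{|A|}\log^3k}{k}\Bigr).
\]
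The event $\Sigma<-2\tau_1$ is negligible by Lemma~\ref{lem:split}(d). With (S3), the same bound thus holds for $\E[\pi(|\Sigma|-2\tau_1)_+]$. Writing $v_j=\E[\pi fZ_j']$, we obtain
\[
\Bigl|\sum_{j\in A}v_j\Bigr|\le2\tau_1\E[\pi|f|]+\E[\pi(|\Sigma|-2\tau_1)_+]\le L\sqrt{|A|},
\]
where $L=O(\log^3k)(\E[\pi|f|]+1/k)$. Among the entries of $v$ of either sign, the $i$th largest in absolute value is therefore at most $L/\sqrt i$. Hence $\|v\|^2\le2L^2(1+\log m)$.
\end{proof}

\subsubsection{Locating literals from a sample}

Set
\[
Q=\Bigl\lceil\Bigl(\frac{\log k}{\log\log k}\Bigr)^{1/3}\Bigr\rceil,\quad t=\frac1Q,\quad r=\Bigl\lceil\frac{4Q}\eps\Bigr\rceil,\quad b=\lceil Q\log m\rceil,\quad\eta=\frac1{Qr^2},
\]
and
\[
\beta_a=\frac\eps4\Bigl(\frac{\gamma\eta}{12b}\Bigr)^{r-a}\quad(0\le a\le r),\qquad G=(2^r/\beta_0)^{10Q}.
\]
Then $\log(1/\beta_0)=O(Q\log\log k)=o(\log k)$ and $\log G=O(Q^2\log\log k)$. The following lemma is proved in Appendix~\ref{app:est}.

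\begin{lemma}\label{lem:est}
For each integer $0\le a<r$ there is $g_a:\{0,\dots,k\}\to\mathbb R$ with $|g_a(s)|\le G2^{-s}$ such that $\bar g_a(l)=\beta_0+\E\,g_a(\Bin(l,t))$ satisfies
\[
\one\{l\le a\}\le\bar g_a(l)\le\one\{l\le a\}+2\beta_0\qquad(0\le l\le k).
\]
\end{lemma}

Such functions can be found by linear programming, and we fix one choice. Call a state \emph{light} if $q_j\le Q/k$ for all $j\in R$. Given a state and a level $a<r$, write $\beta=\beta_{a+1}/4\ge\beta_0$ and distinguish two kinds of indices.
\begin{itemize}
\item An index $j\in R$ is \emph{critical} if $\E[\pi x_j\one\{H\le a+1\}]\ge3\beta/k$.
\item An index $j\in U\setminus R$ is a \emph{decoy} if $q_j\le Q/k$, fewer than $b$ indices $i\in R$ have $M_{ij}<0$, and $\E[\pi Z'_j\bar g_a(H)]\ge\beta/k$.
\end{itemize}

\begin{lemma}\label{lem:locate}
Consider a light state with no decoy at level $a$. Let $S$ contain each element of $R$ independently with probability $t$. There is a set $K\subseteq U$, computed by a fixed rule from $C,I,a,S$ and the public part, that contains each critical index with probability at least $1-\eta$ and satisfies
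\[
\E_S|K|\le\kappa k,\qquad\kappa=\exp(O(Q^2\log\log k)).
\]
\end{lemma}

\begin{proof}
Let $\zeta=\eta\beta_0^2/(8G^2Q)$. For $j\in U$ define
\[
\Gamma_j=\{j\}\cup\{i\in U\setminus j:|M_{ij}|\ge\zeta/k\},\qquad
\phi_j(S)=\E\bigl[\pi Z'_j\bigl(\beta_0+g_a(|x_{S\setminus\Gamma_j}|)\bigr)\bigr].
\]
Let $K$ consist of the $j\in U$ such that
\[
q_j\le Q/k,\qquad M_{ij}\ge0\text{ for all }i\in S\setminus j,\qquad\phi_j(S)\ge2\beta/k .
\]
By (S1), $K$ can be computed as claimed. Put $\Delta_{ij}=\phi_j(S\cup i)-\phi_j(S\setminus i)$. The Efron--Stein inequality gives $\Var_S\phi_j\le t\sum_{i\in R}\E_S\Delta_{ij}^2$. We have $\Delta_{ij}=0$ for $i\in\Gamma_j$. Otherwise
\begin{equation}\label{eq:delta}
\Delta_{ij}=\E\bigl[\pi Z'_jx_i\bigl(g_a(B+1)-g_a(B)\bigr)\bigr],\qquad B=|x_{S\setminus(\Gamma_j\cup i)}| .
\end{equation}

\emph{Critical indices.} A critical $j$ meets the first two conditions for $K$, by lightness and (S1). By Lemma~\ref{lem:split}(b), we may replace $Z_j'$ by $x_j$ in $\phi_j$ and in~\eqref{eq:delta}. Let $H'=|x_{R\setminus\Gamma_j}|$. Since $H'\le H-1$ when $x_j=1$,
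\[
\E_S\phi_j=\E[\pi x_j\bar g_a(H')]\ge3\beta/k .
\]
For $i\in R\setminus\Gamma_j$ we have $|\Delta_{ij}|\le2G\,\E[\pi x_jx_i2^{-B}]\le2GM_{ij}\le2G\zeta/k$. Also,
\[
\sum_{i\in R}\E_S|\Delta_{ij}|\le2G\,\E\bigl[\pi x_jH'(1-t/2)^{H'-1}\bigr]\le\frac{4Gq_j}t\le\frac{4GQ}{tk}.
\]
Thus $\Var_S\phi_j\le8G^2Q\zeta/k^2\le\eta(\beta/k)^2$. By Chebyshev's inequality, $j\in K$ with probability at least $1-\eta$.

\emph{The size of $K$.} If $i\in R$ and $|f|\le x_i$, then Lemma~\ref{lem:res} and lightness give
\begin{equation}\label{eq:row}
\sum_{j\in U}\bigl(\E[\pi fZ_j']\bigr)^2\le(\log k)^9/k^2 .
\end{equation}
Taking $f=x_i$ shows that $\Gamma=\bigcup_{i\in R}\Gamma_i$ has size at most $k(1+\zeta^{-2}\log^9k)$.

Now let $j\in U\setminus\Gamma$. By symmetry of $M$, we have $\Gamma_j\cap R=\emptyset$. If at least $b$ indices $i\in R$ have $M_{ij}<0$, then $j\in K$ with probability at most $(1-t)^b\le1/m$. Otherwise, since $j$ is not a decoy, either $q_j>Q/k$ or $\E_S\phi_j=\E[\pi Z_j'\bar g_a(H)]<\beta/k$. So $j\in K$ requires $\phi_j$ to exceed its mean by $\beta/k$.

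For $j\notin\Gamma$, the variable $B$ in~\eqref{eq:delta} does not depend on $j$. Applying~\eqref{eq:row} with $f=x_i(g_a(B+1)-g_a(B))/(2G)$, for each $i$ and $S$, gives
\[
\sum_{j\in U\setminus\Gamma}\Var_S\phi_j\le4G^2(\log k)^9/k .
\]
By Chebyshev's inequality, $\E_S|K|\le|\Gamma|+1+4G^2\beta^{-2}k\log^9k$, which has the required size.
\end{proof}

\subsubsection{Choosing the conjunction}

The encoder runs the following deterministic process, breaking ties by index.

Start from $C=I=\emptyset$. While some $j\in R$ has $q_j>Q/k$, move it to $C$. Each move decreases $\E\pi$ by $q_j$, so there are at most $k/Q$ such \emph{initial moves}.

Then proceed in \emph{epochs}. Before each epoch, reset $I=\emptyset$, and halt if $\E\pi\le\eps$. An epoch consists of the \emph{stages} $a=0,\dots,r-1$. Stage $a$ has two steps.
\begin{enumerate}
\item[(i)] While there is a decoy $j$ at level $a$, add $j$ to $I$, and move to $C$ all $i\in R$ that had $M_{ij}<0$ just before this addition.
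\item[(ii)] Move to $C$ all indices that are now critical at level $a$.
\end{enumerate}

\begin{lemma}\label{lem:process}
The state is light whenever step (ii) begins. Each execution of step (i) adds at most $\eta k$ indices to $C\cup I$. The process halts after at most $2r$ epochs.
\end{lemma}

\begin{proof}
\emph{Lightness.} By the initial moves and (S2), the state is light at the start of every epoch. Adding a decoy $j$ replaces $q_i$ by $q_i-\gamma M_{ij}$. Every $i\in R$ whose value increases is then moved to $C$. By (S2), moves to $C$ do not increase the remaining values $q_i$, $i\in R$. So lightness is preserved.

\emph{Induction on the level.} Let $W_a=\E[\pi\one\{H\le a\}]$. We show that $W_a\le\beta_a$ when stage $a$ begins, and that $W_r\le\beta_r$ when the epoch ends. For $a=0$ this follows from~\eqref{eq:base}, since $I=\emptyset$ and $\beta_0=k^{-o(1)}$.

At the start of stage $a$, the nonnegative quantity $\bar W=\E[\pi\bar g_a(H)]$ is at most $\beta_a+2\beta_0\le3\beta_a$. Adding a decoy decreases it by at least $\gamma\beta/k$, where $\beta=3b\beta_a/(\gamma\eta)$. Moves to $C$ do not increase it. So step (i) has at most $\eta k/b$ iterations, each adding at most $b$ indices. After step (ii), no critical index remains, by (S2). Since $W_0\le\bar W\le3\beta_a$, we then have
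\[
W_{a+1}\le W_0+\sum_{j\in R}\E[\pi x_j\one\{H\le a+1\}]\le3\beta_a+3\beta\le\beta_{a+1}.
\]

\emph{Progress.} An epoch starts with $\E\pi>\eps$. When it ends,
\[
\E\pi\le W_r+\frac{\E[\pi H]}r\le\frac\eps4+\frac Qr\le\frac\eps2 .
\]
We claim that each index added to $C\cup I$ decreases $\E\pi$ by at most $2Q/k$. A decoy decreases it by $\gamma q_j\le Q/k$. An index $i$ moved to $C$ decreases it by the current $q_i$. This is at most $2Q/k$, since adding one decoy to a light state at most doubles $\pi$.

Hence the epoch adds at least $\eps k/(4Q)\ge k/r$ indices. At most $r\eta k\le k/(2r)$ of them go to $I$, so $C$ gains at least $k/(2r)$ elements. As $|C|\le k$, there are at most $2r$ epochs.
\end{proof}

\subsubsection{Putting everything together}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Let $C$ be the final set, so that $\E[\omega\,\one\{x_C=0\}]\le\eps$. By Lemma~\ref{lem:clean}, the function $h=h_0\cdot\one\{x_C=0\}$ has the required errors. We now encode $C$.

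Let $S^*$ contain each element of $T$ independently with probability $t$. The process does not depend on $S^*$. So Lemma~\ref{lem:locate} applies with $S=S^*\setminus C$ at the start of step (ii) in each of the at most $2r^2$ stages. Call a critical index \emph{missed} if it is not in the set $K$ of its stage. By Markov's inequality, some choice of $S^*$ satisfies
\[
|S^*|\le4k/Q,\qquad\#\{\text{missed indices}\}\le8r^2\eta k=8k/Q,\qquad\sum_{\text{stages}}|K|\le8r^2\kappa k .
\]
The message has three parts.
\begin{itemize}
\item It names $S^*$, the initial moves, the indices added in steps (i), and the missed indices, each with its stage and role. These are $O(k/Q)$ items of $O(\log k)$ bits each.
\item It gives the other critical indices as a set of at most $k$ positions in the concatenation of the sorted sets $K$. This takes $O(k\log(r^2\kappa))$ bits.
\item It gives the $O(k)$ bits that specify $h_0$.
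\end{itemize}
The decoder replays the stages in order. In each stage it knows $C,I,a$ and $S^*\setminus C$, so it can compute $K$ and read off the critical indices. The length of the message is
\[
O\Bigl(\frac{k\log k}Q+kQ^2\log\log k\Bigr)=O\bigl(k(\log k)^{2/3}(\log\log k)^{1/3}\bigr).
\]
The list consists of the decodings of all well-formed messages of at most this length. Every public expectation is a sum of $2^{O(m)}$ terms, and only $2^{O(m)}$ tests need to be examined. So $2^{\poly(k)}$ operations suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $0\le\Pi_V\le2^{|V|}$. Each addition in Step 2 decreases $\hat\E_0\Pi_V$ by more than $1/m$, so $|V|<m$. There are at most $n$ restarts. This gives the running time, and Proposition~\ref{prop:regular} gives the list size.

We may assume that both labels have probability at least $\eps$, since otherwise a constant function is accurate. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$: for both labels and all sets of at most $m$ coordinates, the empirical marginal is within $\xi$ of the true one in $\ell_1$. Assume this event.

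After Step 1 the target is $\one\{x_T=0\}$, and $T$ lies in the pool. For $j$ in the pool, $|p_j-\E_1\tx_j|\le2\xi$ and $\E_1\tx_j\ge\nu_j$, with equality in the latter for $j\in T$. By~\eqref{eq:unbiased}, $\E[Y_j\mid x,\tx_{-j}]=x_j\pm O(\xi)$ for $j\in T$. So no element of $T$ fails Step 3. For the final $V$, the stopping rule of Step 2 then gives $\E_0[\Pi_Vx_j]=O(k^{-5/4})$ for all $j\in T\setminus V$. Therefore
\begin{equation}\label{eq:cover}
\E_0[\one\{x_{T\cap V}=0\}\Pi_V]\le\sum_{j\in T\setminus V}\E_0[\Pi_Vx_j]=O(k^{-1/4}).
\end{equation}

Let $\tilde D_0^*$ be the mixture in Step 4. We complete it to a regular instance close to the true one. Put $T^*=T\cap V$. Let $\nu_j^*=p_j$ on $T^*$, and $\nu^*_j=\min(\nu_j,p_j)$ on the rest of $V$. Then $|\nu_j^*-\nu_j|\le2\xi$.

Applying $N_{\nu^*}^{-1}$ to the empirical negative marginal gives a signed measure within $2^{O(m)}\xi$ of the marginal of $D_0$ on $V$. The uniform component contributes at least $16^{-m}$ to each point, which is much larger. So $D_0^*=N_{\nu^*}^{-1}\tilde D_0^*$ is a probability distribution within $O(8^{-m})$ of that marginal. The uniform component also contributes at least $16^{-m}>\sqrt\xi$ to each $\E_0[Y_j\one\{\tx_{V\setminus j}=u\}]$, so Step 3 implies (R1). Passing to the new instance changes the left side of~\eqref{eq:cover} by $O(2^m8^{-m})$, so (R2) holds.

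Finally, the second check in Step 3 gives $|\hat\E_1\prod_{j\in A}Y_j|\le2^{O(m)}\sqrt\xi$ for every nonempty $A\subseteq V$. Expanding point indicators in these products shows that the empirical positive marginal is within $2^{O(m)}\sqrt\xi$ of $\bigotimes_j\Ber(p_j)$. Inverting the noise, the marginal of $D_1$ on $V$ is within $2^{O(m)}\sqrt\xi$ of the positive distribution of the regular instance. Proposition~\ref{prop:regular} now gives a hypothesis in the list with error at most $2\eps+o(1)\le3\eps$.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

Nisan and Szegedy~\cite{NS} show that a real polynomial $p$ with $|p(0)-1|\le1/3$ and $|p(l)|\le1/3$ for $l=1,\dots,L$ has degree $\Omega(\sqrt L)$. Let $d=\lfloor\ell^{1/3}\rfloor$. By linear programming duality, for some $L=O(d^2)\le\ell$ there are reals $a_0,\dots,a_L$ with
\[
\sum_l|a_l|=1,\qquad a_0\ge\tfrac13,\qquad\sum_la_ll^s=0\quad(0\le s<d).
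\]
Let $\mu$ and $\mu'$ spread the masses $2(a_l)_+$ and $2(-a_l)_+$, respectively, uniformly over the strings of weight $l$. These are probability distributions with the required masses at $0^\ell$.

Both remain symmetric after the noise, so it suffices to compare the laws of their Hamming weights. The difference of the two generating functions is
\[
F(z)=2\Bigl(\frac{3+z}4\Bigr)^{\ell}\sum_la_lw^l,\qquad w=\frac{1+3z}{3+z}.
\]
For $z=e^{i\varphi}$ with $|\varphi|\le\pi$, we have $w=e^{i\psi}$ with $|\psi|\le2|\varphi|$. Taylor's theorem and the vanishing moments give $|\sum_la_lw^l|\le\min\{1,(2eL|\varphi|/d)^d\}$. If $|\varphi|\le d/(2e^2L)$, this is at most $e^{-d}$. Otherwise $|\varphi|=\Omega(1/d)$, and $|(3+z)/4|^\ell=\exp(-\Omega(\ell/d^2))$. So $|F|\le e^{-\Omega(d)}$ on the unit circle. The same bound holds for each of the $\ell+1$ coefficients of $F$, which proves the lemma. \qed

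\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

We need $g$ with $|g(s)|\le G2^{-s}$ and $|\E\,g(\Bin(l,t))-\one\{l\le a\}|\le\beta_0$ for all $l\le k$. By the minimax theorem, it suffices to show that all reals $c_0,\dots,c_k$ with $\sum_l|c_l|\le1$ satisfy
\[
\sum_{l\le a}c_l\le\beta_0+G\alpha,\qquad\text{where }\alpha=\sum_s2^{-s}\Bigl|\sum_lc_l\Pr[\Bin(l,t)=s]\Bigr| .
\]
This is clear if $\alpha\ge1/G$, so assume $\alpha<1/G$.

Let $f(z)=\sum_lc_lz^l$ and $z_0=1-t$. Then $|f|\le1$ on the unit disc. Expanding $f(z_0+tu)$ in powers of $u$ shows that $|f(z)|\le\alpha$ for $|z-z_0|\le t/2$. Change variables by the automorphism $w=(z-z_0)/(1-z_0z)$ of the disc. If $|w|\le1/5$, then
\[
|z-z_0|=\frac{|w|(1-z_0^2)}{|1+z_0w|}\le\frac t2 .
\]
If $|z|=1/2$, then
\[
1-|w|^2=\frac{(1-z_0^2)(1-|z|^2)}{|1-z_0z|^2}\ge\frac t3,
\]
so $|w|\le e^{-t/6}$. Hadamard's three-circles theorem in the variable $w$, with radii $1/5$, $e^{-t/6}$ and $1$, gives $|f(z)|\le\alpha^{t/(6\log5)}\le\alpha^{t/10}$ for $|z|=1/2$. By Cauchy's estimates,
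\[
\sum_{l\le a}|c_l|\le2^{a+1}\alpha^{t/10}\le2^rG^{-t/10}=\beta_0 .
\]
This proves the lemma. \qed

\end{document}
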